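\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Power}{\mathrm{Power}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\gppi}{\hat{\theta}_{\mathrm{GPPI}}}

\title{Short Proofs for Hypothesis Testing with Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictions can make an experiment cheaper, provided that its analysis remains valid when they are wrong. Benomar, Al Marjani, Missault and Mansour recently established two main guarantees of this kind, and we give a short, self-contained proof of each. (1) For a predicted sign, the consistency and robustness bounds of the asymmetric Z-test are two cases of one inequality: power, divided by the level assigned to the correct tail, cannot increase when that tail receives a larger share. This is read off from a single identity, with no differentiation and no Gaussian tail estimate. The argument also covers the $t$-test. (2) For individual-level predictions, the error of the Generalized PPI++ estimator and its variance estimate are exactly a linear and a quadratic form in the same vector. Both limits then follow together, with no remainder to bound.
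\end{abstract}

\section{Introduction}

An A/B test is expensive because each observation comes from a real user. A predictive model, such as a language model simulating those users, offers cheap information of unknown quality. \citet{benomar2026} study how to use this information safely, both when it is a guess of the sign of the effect and when it is a predicted outcome for each individual.

Their paper designates a principal result in each setting. Theorem~2.1, called the main theorem, bounds the power of a test that favors the predicted direction. Theorem~3.1, called the main result, gives an asymptotically valid confidence interval for a mean. We reprove both and keep their numbering.

\paragraph{Learning-augmented algorithms.}
An algorithm with advice is judged by its \emph{consistency}, or performance under correct advice, and its \emph{robustness}, or performance under bad advice \citep{lykouris2018,purohit2018}. \citet{benomar2026} define both as ratios of powers and bound them by separate arguments. Theirs is the only earlier proof of this pair of bounds that we know.

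\paragraph{Unequal tails and likelihood ratios.}
Tests with unequal tails were advocated by \citet{braver1975} and \citet{rice1994}. In multiple testing, \citet{wasserman2006} study the power lost when the level is allocated badly. It is classical that the power of a most powerful test is concave in its level; see \citet[Proposition~3.1]{pena2011}. Hence, for a \emph{one-sided} Z-test, power per unit of level is nonincreasing. Our first proof builds on this known fact, which we verify directly without proving concavity.

\paragraph{Prediction-Powered Inference and control variates.}
Generalized PPI++ (GPPI) extends the mean estimators of \citet{ppi2023} and \citet{ppipp2023} to a vector of weights. It is a control variate estimator with an estimated coefficient, for which there is a well-developed limit theory \citep{glynn2002}. The closest result preceding \citet{benomar2026} that we know is that of \citet[Theorem~3]{zhang2019}. They obtain the same limiting variance with a least squares weight and a different variance estimator. Handling an estimated weight by a joint limit and Slutsky's lemma is a textbook device \citep[Chapter~2]{vaart1998}.

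\subsection{Contributions and Organization}

\emph{(1) Predicted signs (Section~\ref{sec:sign}).}
The original proof has four lemmas. It differentiates the inverse Mills ratio and a quotient of Gaussian distribution functions for consistency, and two further functions for robustness. We divide the \emph{two-sided} power by the level of one tail and allow the asymmetry parameter to be negative. Both bounds then become the same monotonicity statement, and all four derivative computations disappear.

\emph{(2) Predicted outcomes (Section~\ref{sec:gppi}).}
The original proof establishes a limit for fixed weights, optimizes the weight, bounds the distance to an oracle estimator, and expands the fitted residuals around the oracle residuals. We replace these steps by two exact identities and one joint limit. The probabilistic tools are the usual ones, so the gain here is a more direct argument rather than a new technique.

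Complete proofs are in Appendices~\ref{app:sign} and~\ref{app:gppi}. They use no result of \citet{benomar2026}. We do not treat that paper's subsequent results on greedy selection and growing dimension.

\section{Testing with a predicted sign}\label{sec:sign}

\paragraph{Problem setup.}
Let $X_1,\dots,X_n$ be independent $\Ncal(\mu,\sigma^2)$ variables, where $\sigma$ is known. To test $\mu=\mu_0$, put
\[
Z=\sqrt n\,(\bar X-\mu_0)/\sigma,\qquad \theta=\sqrt n\,(\mu-\mu_0)/\sigma .
\]
Thus $Z\sim\Ncal(\theta,1)$, and we write $\Pbb_\theta$ and $\Ebb_\theta$ for probability and expectation. Let $z_p$ be the standard normal $p$-quantile, with $z_0=-\infty$ and $z_1=+\infty$.

\paragraph{Asymmetric tests.}
For $\alpha\in(0,1)$ and $\lambda\in[-1,1]$, set
\[
\alpha_L=\tfrac{1-\lambda}{2}\,\alpha,\qquad
\alpha_R=\tfrac{1+\lambda}{2}\,\alpha,\qquad
c_L(\lambda)=z_{\alpha_L},\qquad
c_R(\lambda)=z_{1-\alpha_R}.
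\]
Then $c_L(\lambda)<c_R(\lambda)$. The test that rejects when $Z$ falls outside these thresholds has size $\alpha$ and power
\[
\Power(\theta,\alpha,\lambda)=\Pbb_\theta\big(Z>c_R(\lambda)\big)+\Pbb_\theta\big(Z<c_L(\lambda)\big).
\]
The value $\lambda=0$ gives the equal-tailed test, and $\lambda=1$ gives the right-sided test. By symmetry we may take the predicted sign to be positive, so that the analyst chooses $\lambda\ge0$. Negative values serve only in the proof.

\begin{theorem}[Consistency and robustness; \citealp{benomar2026}]\label{thm:sign}
Let $\alpha\in(0,1)$ and $\lambda\in[0,1]$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{Consistency.} If $\theta>0$, then
$\displaystyle\frac{\Power(\theta,\alpha,\lambda)}{\Power(\theta,\alpha,1)}\ge\frac{1+\lambda}{2}$.
\item \textbf{Robustness.} If $\theta<0$, then
$\displaystyle\frac{\Power(\theta,\alpha,\lambda)}{\Power(\theta,\alpha,0)}\ge1-\lambda$.
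\end{enumerate}
\end{theorem}

The two constants have the same meaning. In each case the test gives the tail on the side of the true effect a certain fraction of the level that the benchmark gives it. That fraction is $\alpha_R/\alpha=(1+\lambda)/2$ in (i), and $\alpha_L/(\alpha/2)=1-\lambda$ in (ii). Lemma~\ref{lem:monotone} shows that the test keeps at least the same fraction of the benchmark's power.\footnote{This also avoids a faulty step in the original robustness proof (Lemma~A.4 there). That proof uses $z_{(1-\lambda)\alpha/2}-\theta\ge0$ for all $\theta\le0$, which fails near $\theta=0$. The theorem itself is correct.}

\paragraph{Unknown variance.}
Our proof needs only a continuous null distribution, reflection symmetry and an increasing likelihood ratio. It therefore applies to Student's statistic as well.

\begin{corollary}\label{cor:t}
For every $n\ge2$, Theorem~\ref{thm:sign} remains true when $Z$ is replaced by the one-sample $t$-statistic and $z_p$ by the $p$-quantile of the $t_{n-1}$ distribution.
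\end{corollary}

\section{Testing with predicted individual outcomes}\label{sec:gppi}

\paragraph{Problem setup.}
The target is now $\theta^*=\Ebb[Y]$, and tests are obtained from a confidence interval for it. The data are i.i.d.\ copies $(X_i,Y_i)_{i\le n}$ of $(X,Y)$ and, independently, i.i.d.\ copies $(\tilde X_j)_{j\le N}$ of $X$. Fix a real-valued predictor $f$ and a transformation $\phi:\Rbb\to\Rbb^d$. Write $W=\phi(f(X))$, define $W_i$ and $\tilde W_j$ likewise, and let
\[
\sigma_Y^2=\Var(Y),\qquad \sigma_{Y,\phi}=\Cov(W,Y),\qquad \Sigma_\phi=\Cov(W),\qquad r_n=n/N .
\]

\subsection{The GPPI estimator}

Let $\bar Y_n$, $\bar\phi^L_n$ and $\bar\phi^U_N$ be the averages of the $Y_i$, the $W_i$ and the $\tilde W_j$. Let $\hat\sigma_{Y,\phi}$ be the sample covariance between the $W_i$ and the $Y_i$, with divisor $n-1$. Let $\hat\Sigma_\phi$ be the sample covariance matrix of the $\tilde W_j$, with divisor $N-1$. The weight, the estimator and the variance estimate are
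\begin{gather*}
\hat\lambda=\frac{1}{1+r_n}\hat\Sigma_\phi^{-1}\hat\sigma_{Y,\phi},\qquad
\gppi=\bar Y_n+\hat\lambda^T(\bar\phi^U_N-\bar\phi^L_n),\\
\hat V=\frac1{n-1}\sum_{i=1}^n\big[(Y_i-\bar Y_n)-\hat\lambda^T(W_i-\bar\phi^L_n)\big]^2+r_n\hat\lambda^T\hat\Sigma_\phi\hat\lambda .
\end{gather*}
For definiteness, set $\hat\lambda=0$ when $\hat\Sigma_\phi$ is singular.

\begin{theorem}[Validity of GPPI; \citealp{benomar2026}]\label{thm:gppi}
Suppose that $Y$ and $W$ have finite second moments, that $\Sigma_\phi$ is positive definite, and that $r_n\to r\in(0,\infty)$ as $n\to\infty$. Put
\[
V^*=\sigma_Y^2-\frac1{1+r}\,\sigma_{Y,\phi}^T\Sigma_\phi^{-1}\sigma_{Y,\phi}.
\]
Then:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\sqrt n\,(\gppi-\theta^*)\xrightarrow{d}\Ncal(0,V^*)$.
\item $\hat V\xrightarrow{p}V^*$.
\item The interval $\big[\gppi\pm z_{1-\alpha/2}(\hat V/n)^{1/2}\big]$ contains $\theta^*$ with probability tending to $1-\alpha$, unless $Y$ is almost surely constant. In that case it contains $\theta^*$ with probability one.
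\end{enumerate}
\end{theorem}

The original statement of (iii) leaves the exclusion of constant $Y$ implicit. The last sentence shows that this exclusion is necessary.

\section{Conclusion}

Consistency and robustness of the asymmetric test both express the diminishing return on level assigned to the correct tail. The validity of GPPI follows from the joint limit of one vector of sample means and its estimated covariance matrix. These descriptions recover both main theorems of \citet{benomar2026} with their original constants and moment assumptions.

\appendix

\section{Predicted signs}\label{app:sign}

\begin{lemma}\label{lem:monotone}
For $\theta>0$ and $\alpha\in(0,1)$, the map $\lambda\mapsto\Power(\theta,\alpha,\lambda)/(1+\lambda)$ is nonincreasing on $(-1,1]$.
\end{lemma}

\begin{proof}
The density of $\Ncal(\theta,1)$ with respect to $\Ncal(0,1)$ is the increasing function $w(z)=e^{\theta z-\theta^2/2}$. Since $\Pbb_0(Z>c_R)=\alpha_R=(1+\lambda)\alpha/2$,
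\[
\frac{\Power(\theta,\alpha,\lambda)}{\alpha_R}
=\Ebb_0\big[w(Z)\mid Z>c_R\big]+\frac{\Pbb_\theta(Z<c_L)}{\alpha_R}.
\]
As $\lambda$ increases, $\alpha_R$ increases and both thresholds move left. The first term cannot increase, because every value of $w$ that enters the average is smaller than all the values already in it. The second cannot increase, because its numerator falls and its denominator rises.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sign}]
For (i), compare $\lambda$ with $1$ in the lemma. Part (ii) is trivial for $\lambda=1$, so let $\lambda<1$ and $\theta<0$. Since $-c_L(\lambda)=c_R(-\lambda)$, the reflection $Z\mapsto-Z$ shows that changing the signs of both $\theta$ and $\lambda$ preserves power. Comparing $-\lambda$ with $0$ in the lemma gives
\begin{align*}
\Power(\theta,\alpha,\lambda)=\Power(-\theta,\alpha,-\lambda)
&\ge(1-\lambda)\,\Power(-\theta,\alpha,0)\\
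&=(1-\lambda)\,\Power(\theta,\alpha,0).\qedhere
\end{align*}
\end{proof}

\subsection{Extension to the $t$-test}

\begin{proof}[Proof of Corollary~\ref{cor:t}]
Let $T$ be the $t$-statistic. Its null law is $t_{n-1}$, and $-T$ has the same law under $\Pbb_\theta$ as $T$ has under $\Pbb_{-\theta}$. The proofs above therefore apply once we know that $T$ has an increasing likelihood ratio for $\theta>0$. This is classical \citep[Chapter~6]{lehmann2005}, and we recall why.

Put $G=((X_i-\mu_0)/\sigma)_{i\le n}$. The likelihood ratio of the full sample is $w(Z)$, and $Z=\|G\|\,T/\sqrt{n-1+T^2}$. Under $\Pbb_0$, the length $\|G\|$ is independent of the direction $G/\|G\|$, and hence of $T$. The likelihood ratio of $T$ at $t$ is thus
\[
\Ebb_0[w(Z)\mid T=t]=\Ebb_0\Big[w\Big(\|G\|\,t\big/\sqrt{n-1+t^2}\Big)\Big],
\]
which increases with $t$.
\end{proof}

\section{Predicted individual outcomes}\label{app:gppi}

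We use the law of large numbers for integrable i.i.d.\ variables and the central limit theorem for square-integrable i.i.d.\ vectors. We also use Slutsky's lemma in the following form: if $A_n\xrightarrow{d}A$ and $B_n\xrightarrow{p}b$ with $b$ constant, then $g(A_n,B_n)\xrightarrow{d}g(A,b)$ for every measurable $g$ that is continuous at all points $(x,b)$ \citep[Chapter~2]{vaart1998}.

\begin{proof}[Proof of Theorem~\ref{thm:gppi}]
Let $\hat S$ be the sample covariance matrix of the vectors $(Y_i,W_i)\in\Rbb^{1+d}$, with divisor $n-1$, and put
\[
\hat a=\begin{pmatrix}1\\-\hat\lambda\end{pmatrix},\qquad
D_n=\sqrt n\begin{pmatrix}\bar Y_n-\theta^*\\ \bar\phi^L_n-\bar\phi^U_N\end{pmatrix},\qquad
\hat\Gamma=\hat S+r_n\begin{pmatrix}0&0\\0&\hat\Sigma_\phi\end{pmatrix}.
\]
The definitions of $\gppi$ and $\hat V$ say exactly that
\begin{equation}\label{eq:forms}
\sqrt n\,(\gppi-\theta^*)=\hat a^TD_n,\qquad \hat V=\hat a^T\hat\Gamma\hat a .
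\end{equation}
The vector $D_n$ is the difference of the independent vectors $\sqrt n\,(\bar Y_n-\theta^*,\ \bar\phi_n^L-\Ebb W)$ and $\sqrt{r_n}\sqrt N\,(0,\ \bar\phi_N^U-\Ebb W)$. By the central limit theorem,
\[
D_n\xrightarrow{d}\Ncal(0,\Gamma),\qquad
\Gamma=\begin{pmatrix}\sigma_Y^2&\sigma_{Y,\phi}^T\\ \sigma_{Y,\phi}&(1+r)\Sigma_\phi\end{pmatrix}.
\]
Sample covariances converge by the law of large numbers, and inversion is defined and continuous near $\Sigma_\phi$. Hence $\hat\Gamma\xrightarrow{p}\Gamma$ and $\hat a\xrightarrow{p}a=(1,-\lambda^*)$, where $\lambda^*=\Sigma_\phi^{-1}\sigma_{Y,\phi}/(1+r)$. Multiplying out gives $\Gamma a=(V^*,0)$, so $a^T\Gamma a=V^*$. Slutsky's lemma applied to \eqref{eq:forms} proves (i) and (ii).

If $V^*>0$, it also gives $\sqrt n\,(\gppi-\theta^*)/\hat V^{1/2}\xrightarrow{d}\Ncal(0,1)$, so the coverage tends to $1-\alpha$. Finally,
\[
V^*=a^T\Gamma a=\Var\big(Y-(\lambda^*)^TW\big)+r\,(\lambda^*)^T\Sigma_\phi\lambda^*
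\]
vanishes only if $\lambda^*=0$ and $Y$ is almost surely constant. For such $Y$ we have $\hat\lambda=0$ and $\gppi=\theta^*$ almost surely. This proves (iii).
\end{proof}

\end{document}
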